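\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\sS{\mathsf{S}}
\def\sI{\mathsf{I}}
\def\sR{\mathsf{R}}
\def\sD{\mathsf{D}}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{A Short Proof of Short-Time Existence and Uniqueness\\ for a Multi-Population Epidemic Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Liu, Yang, Larsen, Martinez, and Dayan{\i}kl{\i} for the forward-backward system of an epidemic mean field game with socialization and vaccination decisions. For continuous, bounded social distancing guidelines and any prescribed bound on the population variables, the system has exactly one solution obeying that bound when the horizon is short enough. This covers the class of solutions used in the original proof, with no assumed bound on the controls or value functions. The argument consists of one classical Picard contraction, applied to the forward and backward unknowns together, and one exit-time observation. An example with oscillating guidelines shows that some a priori bound is needed: without one, the system can have a second solution on arbitrarily short horizons. For guidelines in $[0,1]$ and short horizons, we also deduce that the game has a unique Nash equilibrium, up to null sets.
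\end{abstract}

\section*{Introduction}

How far an epidemic spreads depends on how much people socialize and whether they vaccinate, and those choices depend in turn on the epidemic. Mean field games describe this feedback through a forward equation for the population and a backward equation for the cost faced by an individual~\cite{hmc,ll,aurell}. Liu, Yang, Larsen, Martinez, and Dayan{\i}kl{\i}~\cite{source} built such a model for six groups that differ in income and in attitude toward authority. Their main mathematical result \cite[Theorem~B.3]{source} is that the resulting forward-backward ordinary differential equation (FBODE) system has a unique bounded solution under a short-time condition.

Their proof composes two solution operators. It solves the backward equations for a given population flow, and then the forward equations for the resulting value functions. Showing that the composition contracts takes six differential inequalities and two applications of Gr\"onwall's lemma, and it relies on bounds for the proportions, the controls, and the value functions. Later work of Liu and Dayan{\i}kl{\i} treats linear vaccination costs~\cite{linear} and a Stackelberg extension~\cite{stack}. The latter states a one-population variant of the theorem and refers to earlier work for the contraction argument. We know of no shorter published proof for this system.

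In this note, we prove the theorem without solving either half of the system separately. After the controls are substituted, the right-hand side is a polynomial. It is therefore bounded and Lipschitz on a box around the boundary data, with some constant $L$. Integrating the population equations from time $0$ and the value equations from time $T$ then defines a contraction as soon as $LT<1$. A solution whose population variables lie in the box cannot leave it through its value functions, and this gives uniqueness.

Our main result is Theorem~\ref{thm:main} of the Supporting Information (SI). Its proof takes two paragraphs and cites only Banach's fixed point theorem. The rest of the SI is not needed for that proof. It connects the system to the game, shows that ``bounded'' must be read as an a priori bound, and treats the model with deaths.

\section*{Multi-Population Mean Field Game}

Finite-state mean field games and their verification theorems are developed in~\cite{gms}. Short-time uniqueness by contraction appears in \cite[Theorem~6]{cf} and \cite[Theorem~3.11]{ns}, and short-time results for partial differential equation models appear in~\cite{cgm,agm}. On general horizons a mean field game may have several equilibria~\cite{bf}.

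The method used here is older than this literature, and we claim no novelty for it. A first-order system in which each coordinate is prescribed at its own time is called a Nicoletti problem, and Picard's successive approximations are a classical way to solve it; see~\cite{lo,seikkala}, and~\cite{waltman} for two-point problems. Contracting on the forward and backward unknowns jointly is also familiar from forward-backward stochastic equations~\cite{antonelli} and from mean field games~\cite{agm}. Our contribution is to show that this elementary argument, suitably localized, gives the whole theorem of~\cite{source}, and that the localization cannot be dropped.

\section*{Model}

We recall the model of~\cite{source}, with one notation for all groups.

\subsection*{Population Structure}
There are $K$ groups ($K=6$ in~\cite{source}), with proportions $m^k>0$ that sum to one and connection strengths $w(k,l)\in[0,1]$. Group $k\in[K]$ has constants $\beta^k,\gamma^k,\eta^k,\kappa^k,c_\sI^k\ge0$ and $c_\lambda^k,c_\nu^k>0$. Its initial distribution on the states $E=\{\sS,\sI,\sR\}$ is $\pi^k$.

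\subsection*{Controls and State Transitions}
A control for group $k$ consists of measurable socialization levels $\alpha_t^k(e)\in[0,1]$, $e\in E$, and a square-integrable vaccination level $0\le\nu_t^k\le V$. We allow $V=\infty$. Given the aggregate socialization $Z_t^k$ of the infected, an individual follows the Markov chain $X^k$ with rates
\[
\sS\to\sI:\ \beta^k\alpha_t^k(\sS)Z_t^k,\qquad
\sS\to\sR:\ \kappa^k\nu_t^k,\qquad
\sI\to\sR:\ \gamma^k,\qquad
\sR\to\sS:\ \eta^k .
\]

\subsection*{Public Health Policies and Individual Objectives}
Each group has target socialization levels $\lambda_t^{k,e}$. For authority followers these are the public guidelines. For authority indifferents they are the constants $1,\xi_\sI,1$ in the states $\sS,\sI,\sR$. We call all of them guidelines. With socialization $a$ and vaccination $n$, the running costs are
\begin{gather*}
f_t^k(\sS,a,n)=c_\lambda^k(\lambda_t^{k,\sS}-a)^2+c_\nu^kn^2,\\
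f_t^k(\sI,a,n)=(\lambda_t^{k,\sI}-a)^2+c_\sI^k,\qquad
f_t^k(\sR,a,n)=(\lambda_t^{k,\sR}-a)^2 .
\end{gather*}
The objective is $J^k(\alpha^k,\nu^k;Z)=\EE\int_0^Tf_t^k\big(X_t^k,\alpha_t^k(X_t^k),\nu_t^k\big)\,dt$.

\subsection*{Equilibrium Notion}
A family $(\alpha^k,\nu^k)_{k\in[K]}$ is a Nash equilibrium if each $(\alpha^k,\nu^k)$ minimizes $J^k(\cdot,\cdot\,;Z)$, where
\[
Z_t^k=\sum_{l\in[K]}w(k,l)\,\alpha_t^l(\sI)\,p_t^l(\sI)\,m^l
\]
and $p_t^l$ is the law of $X_t^l$ under these controls.

\section*{Results and Discussion}

\subsection*{Equilibrium Characterization}
For $p,u\in\RR^{3K}$, define
\begin{equation}\label{eq:controls}
\begin{gathered}
Z^k=\sum_{l\in[K]}w(k,l)\lambda^{l,\sI}p^l(\sI)m^l,\qquad
\hat\alpha^k(\sI)=\lambda^{k,\sI},\qquad \hat\alpha^k(\sR)=\lambda^{k,\sR},\\
\hat\alpha^k(\sS)=\lambda^{k,\sS}+\frac{\beta^kZ^k\big(u^k(\sS)-u^k(\sI)\big)}{2c_\lambda^k},\qquad
\hat\nu^k=\frac{\kappa^k\big(u^k(\sS)-u^k(\sR)\big)}{2c_\nu^k}.
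\end{gathered}
\end{equation}
Suppressing $t$ and $k$, the FBODE system of~\cite{source} reads, for every group,
\begin{equation}\label{eq:fbode}
\begin{aligned}
\dot p(\sS)&=-\beta\hat\alpha(\sS)Zp(\sS)-\kappa\hat\nu p(\sS)+\eta p(\sR),\\
\dot p(\sI)&=\beta\hat\alpha(\sS)Zp(\sS)-\gamma p(\sI),\\
\dot p(\sR)&=\gamma p(\sI)+\kappa\hat\nu p(\sS)-\eta p(\sR),\\
\dot u(\sS)&=\beta\hat\alpha(\sS)Z\big(u(\sS)-u(\sI)\big)+\kappa\hat\nu\big(u(\sS)-u(\sR)\big)\\
&\qquad-c_\lambda\big(\lambda^{\sS}-\hat\alpha(\sS)\big)^2-c_\nu\hat\nu^2,\\
\dot u(\sI)&=\gamma\big(u(\sI)-u(\sR)\big)-c_\sI,\\
\dot u(\sR)&=\eta\big(u(\sR)-u(\sS)\big),\qquad\qquad p_0=\pi,\quad u_T=0.
\end{aligned}
\end{equation}
A solution is a $C^1$ pair $(p,u)$ on $[0,T]$. The formulas in~\eqref{eq:controls} need not give admissible controls. We therefore also consider the \emph{projected system}, in which $\hat\alpha^k(\sS)$ and $\hat\nu^k$ are replaced by the nearest points of $[0,1]$ and $[0,V]$. For continuous guidelines in $[0,1]$, each solution of the projected system gives a Nash equilibrium (Theorem~\ref{thm:char}).

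\subsection*{Existence and Uniqueness}
Write $|\cdot|$ for the maximum norm, and suppose that the guidelines are continuous with values in $[0,\bar\lambda]$. Theorem~\ref{thm:main} gives, for each $r\ge1$, a constant $L$ independent of $T$ with the following property:
\begin{quote}
\emph{If $LT<1$, then~\eqref{eq:fbode} has exactly one solution satisfying $|p_t-\pi|\le r$ on $[0,T]$. The same holds for the projected system.}
\end{quote}
The choice $r=1$ covers all solutions whose population variables are probability vectors. The proof in~\cite{source} takes the population variables to be bounded by $1$ (see its Step~0), and $r=2$ covers all such solutions. Thus the theorem of~\cite{source} follows, without the additional bounds on $\hat\alpha$, $\hat\nu$, and $u$ used there.

\subsection*{Numerical Algorithm}
The proof is constructive. Start from the constant path $(\pi,0)$ and repeatedly apply the map~\eqref{eq:Phi}, which only requires integrating known functions. If $LT<1$, the uniform error after $j$ iterations is at most $(LT)^{j+1}$.

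\subsection*{Discussion}
Every continuous solution on $[0,T]$ is bounded, so one might hope for uniqueness with no prescribed bound. Proposition~\ref{prop:example} shows that this fails for~\eqref{eq:fbode} under the assumptions of~\cite{source}. The second solution found there is not an equilibrium, and it lies outside the class treated in that paper's proof. For the projected system with guidelines in $[0,1]$, the bound is automatic, and the Nash equilibrium is unique on short horizons (Corollary~\ref{cor:nash}).

Like the original theorem, ours is limited to short horizons. At the calibration of~\cite{source} it applies for $T<0.4$ days. This is beyond the point at which the original contraction condition fails (Remark~\ref{rem:size}), but far shorter than an epidemic season. We do not claim that either sufficient condition implies the other for all parameters, and we make no uniqueness claim for long horizons.

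\appendix
\section*{Supporting Information}

\section{Theoretical Results for the SIR-type Model}

We begin with the link between the FBODE system and the game, which is a standard verification argument (compare~\cite{gms} and \cite[Theorem~B.2]{source}). The main theorem comes next and does not depend on it.

\begin{assumption}\label{ass}
The guidelines $\lambda^{k,e}:[0,T]\to[0,\bar\lambda]$ are continuous for all $k\in[K]$ and $e\in E$.
\end{assumption}

\begin{theorem}\label{thm:char}
Let Assumption~\ref{ass} hold with $\bar\lambda=1$. If $(p,u)$ solves the projected system, then each $p_t^k$ is a probability vector and $(\hat\alpha,\hat\nu)$ is a Nash equilibrium. In particular, this holds for any solution of~\eqref{eq:fbode} whose controls~\eqref{eq:controls} are admissible.
\end{theorem}

\begin{proof}
The forward equations conserve $\sum_ep_t^k(e)$. Let $N_t$ be the sum of the negative parts of all coordinates of $p_t$. Each term in the equation for $p^k(e)$ is either a bounded multiple of $p^k(e)$, or a bounded nonnegative multiple of one coordinate or of a product of two coordinates. Since $p$ is bounded, $-\dot p_t^k(e)\le CN_t$ whenever $p_t^k(e)<0$. Hence $\dot N\le C'N$ almost everywhere, and $N_0=0$ gives $N\equiv0$. So $p_t^k$ is a probability vector, and it is the law of $X_t^k$ under $(\hat\alpha^k,\hat\nu^k)$ and $Z$.

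Fix $k$ and drop it from the notation. Let $Q_t(e,e';a,n)$ be the generator of the chain, and put
\[
h_t(e,a,n)=\sum_{e'\in E}Q_t(e,e';a,n)u_t(e')+f_t(e,a,n).
\]
This is a strictly convex, separable quadratic in $(a,n)$ if $e=\sS$, and in $a$ otherwise. Its vertex is given by~\eqref{eq:controls}, so the projected controls are its unique admissible minimizers. If $\hat h_t(e)$ denotes the minimum, the backward equations say $\dot u_t(e)=-\hat h_t(e)$. Take any admissible $(\alpha,\nu)$, with law $q_t$. Integrating the derivative of $q_t\cdot u_t$ gives
\begin{equation}\label{eq:verify}
J(\alpha,\nu;Z)=\pi\cdot u_0+\int_0^T\sum_{e\in E}q_t(e)\big[h_t(e,\alpha_t(e),\nu_t)-\hat h_t(e)\big]\,dt .
\end{equation}
The integrand is nonnegative, and it vanishes for $(\hat\alpha,\hat\nu)$.
\end{proof}

We now turn to the main theorem. With $x=(p,u)\in\RR^{6K}$, write the differential equations in~\eqref{eq:fbode} as
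\[
\dot x_t=G(\lambda_t,x_t),\qquad G=(G_p,G_u).
\]
By~\eqref{eq:controls}, $G$ is a polynomial in $(\lambda,x)$. For the projected system it is a composition of polynomials and projections. In both cases it is locally Lipschitz. Fix $r\ge1$, and let $B=\{(p,u):|p-\pi|\le r,\ |u|\le r\}$. By compactness there is a constant $L$ such that
\begin{equation}\label{eq:L}
|G(\lambda,x)|\le L,\qquad |G(\lambda,x)-G(\lambda,y)|\le L|x-y|
\end{equation}
for all $x,y\in B$ and $\lambda\in[0,\bar\lambda]^{3K}$. It depends on $r$, $\bar\lambda$, $\pi$, and the model constants, but not on $T$ or on the guideline functions.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let Assumption~\ref{ass} hold, let $r\ge1$, and let $L$ satisfy~\eqref{eq:L}. If $LT<1$, then~\eqref{eq:fbode} has exactly one solution with $|p_t-\pi|\le r$ for all $t\in[0,T]$. This solution satisfies
\[
|p_t-\pi|\le Lt,\qquad |u_t|\le L(T-t).
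\]
The same statement holds for the projected system.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (One contraction).} On the complete metric space $C([0,T];B)$, with the uniform distance, define
\begin{equation}\label{eq:Phi}
\Phi(x)_t=\Big(\pi+\int_0^tG_p(\lambda_s,x_s)\,ds,\ \ -\int_t^TG_u(\lambda_s,x_s)\,ds\Big).
\end{equation}
Its fixed points are exactly the solutions with values in $B$. By~\eqref{eq:L}, the two integrals have norms at most $Lt$ and $L(T-t)$, both less than $1\le r$. So $\Phi$ maps the space into itself. Also by~\eqref{eq:L},
\[
\sup_t|\Phi(x)_t-\Phi(y)_t|\le LT\sup_t|x_t-y_t| .
\]
Banach's fixed point theorem gives exactly one solution with values in $B$, and it obeys the stated bounds.

\textbf{Step 2 (No exit through $u$).} Let $(p,u)$ be any solution with $|p_t-\pi|\le r$ throughout. Suppose that $|u_t|\ge1$ at some time, and let $\tau$ be the last such time. Since $u_T=0$, we have $|u_\tau|=1$, and the solution lies in $B$ on $[\tau,T]$. Then $1=|u_\tau|\le L(T-\tau)<1$, which is impossible. Hence the solution lies in $B$ on all of $[0,T]$, and it is the one found in Step~1.
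\end{proof}

\begin{remark}[Size of the horizon]\label{rem:size}
For the parameters in \cite[Table~2]{source}, with $\bar\lambda=r=1$, one can take $L=2.5$ for~\eqref{eq:fbode}. Indeed, on $B$ we have $|p(e)|\le2$, $|Z|\le1.01$, and $|\hat\alpha(\sS)|\le1.404$. The absolute partial derivatives of the infection term $\beta\hat\alpha(\sS)Zp(\sS)$ sum to at most $0.568+1.447+0.327$. The other terms of a forward equation add at most $0.151$. For the backward equations the sum is at most $2.27$, as one sees from $\dot u(\sS)=c_\lambda\big(\hat\alpha(\sS)^2-(\lambda^\sS)^2\big)+c_\nu\hat\nu^2$. Finally, $|G|\le2$. Thus every $T<0.4$ is covered. At $T=0.4$, the constants in the proof of~\cite{source} satisfy $A_2>7$, $B_2>0.2$, and $A_1+B_1>7$, so its contraction constant $A_2B_2T^2e^{(A_1+B_1)T}$ exceeds $3$.
\end{remark}

Theorems~\ref{thm:char} and~\ref{thm:main} together give the corresponding statement about the game.

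\begin{corollary}\label{cor:nash}
Let Assumption~\ref{ass} hold with $\bar\lambda=1$. Let $L$ be the constant of the projected system for $r=1$, and suppose that $LT<1$.
\begin{enumerate}
\item[(i)] The projected system has exactly one solution $(p,u)$, and its controls form a Nash equilibrium. Every Nash equilibrium has population flow $p$, and uses these controls in state $e$ of group $k$ for almost every $t$ with $p_t^k(e)>0$.
\item[(ii)] Suppose also that $\lambda_t^{k,\sS}\ge\underline\lambda$ for all $k,t$, and that for all $k$
\[
2(\beta^k+\gamma^k)LT\le c_\sI^k,\qquad \beta^kLT\le c_\lambda^k\underline\lambda,\qquad \kappa^kLT\le c_\nu^kV .
\]
Then the projections are inactive, so $(p,u)$ solves~\eqref{eq:fbode} and the equilibrium is given by~\eqref{eq:controls}. These inequalities hold for all small $T$ if $\underline\lambda$, $V$, and the $c_\sI^k$ are positive.
\end{enumerate}
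\end{corollary}

\begin{proof}
(i) By Theorem~\ref{thm:char}, every solution of the projected system gives an equilibrium and satisfies $|p_t-\pi|\le1$. Theorem~\ref{thm:main} then gives the first sentence.

Conversely, let $(\alpha,\nu)$ be an equilibrium with flow $\tilde p$. For a given $Z$, the control $\alpha^k(\sI)$ affects only the running cost. Optimality therefore forces $\alpha_t^k(\sI)=\lambda_t^{k,\sI}$ for almost every $t$ with $\tilde p_t^k(\sI)>0$. So $Z$ is given almost everywhere by~\eqref{eq:controls}, evaluated at $\tilde p$. Insert $\tilde p$ in the projected backward equations and solve them from $\tilde u_T=0$. The argument of Step~2 keeps the local solution in $\{|\tilde u|<1\}$, so it extends to $[0,T]$. Identity~\eqref{eq:verify} uses only the backward equations, so it holds for $\tilde u$. It shows that the optimal control $(\alpha,\nu)$ equals the unique minimizer of $h_t(e,\cdot,\cdot)$ for almost every $t$ with $\tilde p_t^k(e)>0$. Hence $\tilde p$ solves the projected forward equations, and $(\tilde p,\tilde u)=(p,u)$.

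(ii) Drop $k$, and put $d=u(\sI)-u(\sS)$ and $y=u(\sS)-u(\sR)$. We have $|u|\le LT$ and $0\le Z\le1$. Testing $h_t(\sS,\cdot,\cdot)$ at $(\lambda^\sS,0)$, as in the proof of \cite[Theorem~2.5]{linear}, gives $-\dot u(\sS)\le\beta\lambda^\sS Zd\le2\beta LT$. Also $-\dot u(\sI)\ge c_\sI-2\gamma LT$. Thus $\dot d\le0$, and $d_T=0$ gives $d\ge0$. The backward equations now give $\dot y\le(\kappa\hat\nu+\eta)y$, and $y_T=0$ gives $y\ge0$. The unprojected controls therefore satisfy
\[
0\le\underline\lambda-\frac{\beta LT}{c_\lambda}\le\lambda^\sS-\frac{\beta Zd}{2c_\lambda}\le1,
\qquad
0\le\frac{\kappa y}{2c_\nu}\le\frac{\kappa LT}{c_\nu}\le V.\qedhere
\]
\end{proof}

\section{Necessity of an A Priori Bound}

The following example shows that the restriction on $p$ in Theorem~\ref{thm:main} cannot simply be deleted for the unprojected system. It uses oscillating guidelines, an asymmetric $w$, and $\kappa^k=\eta^k=0$. We make no such claim for the calibrated model.

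\begin{proposition}\label{prop:example}
There are fixed parameters and initial distributions for $K=6$, and fixed continuous guidelines with values in $[0,1]$, such that~\eqref{eq:fbode} has at least two solutions on $[0,T]$ for $T=1/(j\pi)$ and all large integers $j$. (In this value of $T$, $\pi$ is the usual constant.)
\end{proposition}

\begin{proof}
For all groups take $m^k=1/6$, $\beta^k=12$, $\gamma^k=c_\sI^k=c_\lambda^k=c_\nu^k=1$, and $\kappa^k=\eta^k=0$. Let $w(1,l)=1$, and let $w(k,l)=0$ for $k\ne1$. Groups $1$ and $2$ are followers and start in $\sS$ and $\sI$ respectively. The other groups start in $\sR$. On $[0,1]$, set $\lambda^{1,\sS}=0$ and
\[
\lambda_t^{2,\sI}=a_t:=t\big(\sin(1/t)-\tfrac12\big)^+,\qquad
\lambda_t^{1,\sI}=b_t:=t\big(-\sin(1/t)-\tfrac12\big)^+,
\]
with $a_0=b_0=0$. Set the remaining guidelines equal to $1$. Then $ab=0$, and both $a$ and $b$ vanish on some interval $[T-\delta,T]$ with $0<\delta<T$. There are also times $0<t_1<t_2<t_3<t_4<T$ with $a>0$ on $[t_1,t_2]$ and $b>0$ on $[t_3,t_4]$.

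\textbf{Step 1 (Reduction to a shooting problem).} For $k\ne1$ we have $Z^k=0$, and the equations are linear and explicitly solvable. In particular, $p_t^2(\sI)=e^{-t}$ and $p^k(\sI)=0$ for $k\ge3$. In group $1$ we have $u(\sR)=0$ and $u_t(\sI)=1-e^{t-T}$. Write $i=p^1(\sI)$, $d=u^1(\sI)-u^1(\sS)$, and $z=6Z^1=ae^{-t}+bi$. Then $\hat\alpha^1(\sS)=-zd$, and the remaining equations are
\[
\dot p^1(\sS)=2z^2d\,p^1(\sS),\qquad \frac{di}{dt}=-\dot p^1(\sS)-i,\qquad \dot d=-e^{t-T}-z^2d^2,\qquad d_T=0,
\]
with $p^1(\sR)=1-p^1(\sS)-i$. Consider the initial value problem
\begin{equation}\label{eq:shoot}
\dot\sigma=z^2v,\qquad \dot v=-e^{t-T}\sigma,\qquad \frac{di}{dt}=-2\sigma\dot\sigma-i,\qquad(\sigma,v,i)_0=(1,\theta,0).
\end{equation}
A solution on $[0,T]$ with $\sigma>0$ and $v_T=0$ gives a solution of~\eqref{eq:fbode}, through $p^1(\sS)=\sigma^2$ and $d=v/\sigma$. This solution has $d_0=\theta$.

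Let $\Theta$ be the set of $\theta$ for which the solution of~\eqref{eq:shoot} exists on $[0,T]$ and has $v>0$ throughout. It is open by continuous dependence. It contains $2$ for small $T$, because the vector field is bounded near $(1,2,0)$ uniformly in $T\le1$. For $\theta\in\Theta$, the function $\sigma$ is nondecreasing, and $v$ is decreasing and concave. Moreover, $-i_t=\int_0^te^{s-t}\,2\sigma_s\dot\sigma_s\,ds$, so
\begin{equation}\label{eq:ibound}
e^{-1}(\sigma^2-1)\le-i\le\sigma^2-1 .
\end{equation}

\textbf{Step 2 ($\Theta$ is bounded).} Let $\theta\in\Theta$. Below, $c_1,c_2,c_3>0$ do not depend on $\theta$. Concavity gives $v_t\ge\theta(1-t/T)\ge c_1\theta$ on $[0,t_4]$. On $[t_1,t_2]$ we have $z=ae^{-t}$, so $\sigma_{t_3}-1\ge c_2\theta$. On $[t_3,t_4]$ we have $z=bi$, so~\eqref{eq:ibound} gives $\dot\sigma\ge c_3\theta(\sigma-1)^2$. Integrating the last inequality yields
\[
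c_3\theta(t_4-t_3)\le\frac1{\sigma_{t_3}-1}\le\frac1{c_2\theta}.
\]
Thus $\theta^*=\sup\Theta$ is finite. Since $\Theta$ is open, $\theta^*>2$ and $\theta^*\notin\Theta$.

\textbf{Step 3 (The second solution).} For $\theta\in\Theta$, the function $\sigma$ is constant on $[T-\delta,T]$. Hence
\[
\theta^*\ge v_{T-\delta}-v_T\ge\delta e^{-1}\sigma_T .
\]
With~\eqref{eq:ibound} and $0<v\le\theta^*$, this bounds $(\sigma,v,i)$, and therefore its derivative, uniformly over $\Theta$. Let $\theta\to\theta^*$ within $\Theta$. By the Arzel\`a--Ascoli theorem, \eqref{eq:shoot} has a solution on $[0,T]$ for $\theta=\theta^*$, with $\sigma\ge1$ and with $v$ nonnegative and decreasing. Since $\theta^*\notin\Theta$, we must have $v_T=0$. The resulting solution of~\eqref{eq:fbode} has $u_0^1(\sI)-u_0^1(\sS)=\theta^*>2$. For small $T$, Theorem~\ref{thm:main} supplies another solution, with $|u|<1$.
\end{proof}

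\section{Extension to the SIRD-type Model}

The extension in~\cite{source} adds an absorbing state $\sD$. An infected individual moves to $\sR$ at rate $(1-\rho^k)\gamma^k$ and to $\sD$ at rate $\rho^k\gamma^k$, and pays a terminal cost $\mathcal D^k$ in state $\sD$. The controls~\eqref{eq:controls} are unchanged. In~\eqref{eq:fbode}, the following equations are modified or added:
\begin{gather*}
\dot p(\sR)=(1-\rho)\gamma p(\sI)+\kappa\hat\nu p(\sS)-\eta p(\sR),\qquad \dot p(\sD)=\rho\gamma p(\sI),\\
\dot u(\sI)=\gamma\big(u(\sI)-(1-\rho)u(\sR)-\rho u(\sD)\big)-c_\sI,\qquad \dot u(\sD)=0 .
\end{gather*}
The terminal condition becomes $u_T=g$, where $g^k=(0,0,0,\mathcal D^k)$.

\begin{theorem}
Let Assumption~\ref{ass} hold and let $r\ge1$. There is a constant $L$, independent of $T$, such that for $LT<1$ the SIRD system has exactly one solution with $|p_t-\pi|\le r$ on $[0,T]$.
\end{theorem}

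\begin{proof}
In the variables $(p,u-g)$, the terminal condition is zero and the right-hand side is a polynomial in these variables and $\lambda$. These properties are all that was used to obtain~\eqref{eq:L} and to prove Theorem~\ref{thm:main}.
\end{proof}

\end{document}
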